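# A Short Proof of the Local Consistency of Frequentist Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the consistency theorem of Chakravorty and Saha for mapping a binary environment from uncertain sensor poses. The hypotheses are uniform geometric ergodicity, continuous dependence on the map estimate, a Lipschitz mean field, strict row dominance, and step sizes with $\sum\gamma_t=\infty$ and $\sum e^{-a/\gamma_t}<\infty$ for all $a>0$. The true map is then asymptotically stable for the mean ODE. The estimates converge to it on almost every path on which they visit a compact subset of its domain of attraction infinitely often. The dominance and step size conditions are stronger than those originally printed, which are shown by counterexamples to be insufficient. The proof replaces the limit theory of projected stochastic approximation by a law of large numbers and a one-step inequality.

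## 1 Introduction

This paper concerns the consistency of the frequentist mapping algorithm of Chakravorty and Saha [1], which estimates occupancy probabilities from noisy readings taken at uncertain poses. Their theorem has two parts: (a) row dominance makes the true map a stable attractor of a mean ordinary differential equation (ODE), and (b) under ergodicity, estimates that keep returning to a compact subset of its domain of attraction converge almost surely. We prove both parts directly, under the hypotheses described below. The proof covers the whole domain of attraction, true maps on the boundary of the constraint set, and sensor motion that depends on the current estimate.

In [1], part (a) is obtained from eigenvalue localization and Lyapunov's linearization theorem. Part (b), which contains most of the difficulty, is quoted from Kushner and Yin [2, Ch. 6, Theorem 6.1]. The usual proof of such a theorem first removes the Markov noise with a correction term or a Poisson equation [2, 3]. It then interpolates the iterates and the accumulated projection terms, proves equicontinuity, extracts limits, and identifies them as solutions of a projected ODE. Borowski and Miasojedow [4] report a gap in the equicontinuity step of the basic projected theorem of [2], and carry out this second stage for boxes. A recent finite-time analysis treats the projection through the Skorokhod problem [5]. These methods reach cases that we do not treat, such as unbounded noise or merely continuous mean fields.

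We use a different route. We subtract from the estimate a running average of the noise, and show that this average tends to zero. Clipping two numbers to $[0,1]$ moves their difference toward zero without reversing its sign, and this lets the subtraction pass through the projection. The result is a one-step inequality, Eq. (11), and an induction shows that the estimates follow the ODE. No Poisson equation, projection term, limit of paths or eigenvalue is needed. Beyond elementary analysis and probability, we quote only the Azuma–Hoeffding inequality and the well-posedness of the ODE in the statement.

Most of the ingredients have earlier sources. The running average of the noise appears in Tsitsiklis [6], Wang, Chong and Kulkarni [7], and Bravo and Cominetti [8]. The closest work in method is that of Chandak [9], who derives from it a one-step inequality for unprojected global contractions with martingale noise. Conditioning on the past at a fixed lag is used by Qu and Wierman [10]. The step size condition, the blockwise exponential estimate, and the passage from finite-time tracking to convergence are classical [2, 11, 12]. Our contribution is to carry the running average through the projection, and to assemble these devices into a complete short proof.

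The theorem of [1] is false as printed, for two reasons. Its dominance condition is not strict and has the absolute value outside the sum. Its step size conditions, $\sum\gamma_t=\infty$ and $\gamma_t\to0$, are too weak for almost sure convergence. We assume strict row dominance and a step size condition that cannot be weakened for nonincreasing steps with infinite sum. We also read the ergodicity constants of [1] as uniform, and state continuity and Lipschitz conditions that [1] leaves unstated.

Section 2 describes the model. Section 3 proves the two lemmas on which the argument rests. Section 4 deduces the three propositions of [1], under the same numbers, and gives the counterexamples. Section 5 discusses the regularity conditions in the setting of simultaneous localization and mapping (SLAM).

## 2 Preliminaries

In this section, we recall the algorithm and specify the convergence problem. Throughout, $\|\cdot\|$ is the maximum norm.

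### 2.1 Model

As in Section 4 of [1], the environment $q=(q_1,\dots,q_M)$ has independent binary components. Their true occupancy probabilities form a vector $P^*$ in the cube $\mathcal P=[0,1]^M$. There are finitely many poses $s$ and readings $z$. The sensor model is $p(z|s,q)$, and $\hat q_i(s,z)\in\{0,1\}$ is the value that the reading $z$ from pose $s$ reports for component $i$. For $P\in\mathcal P$ and a belief $b$ on the pose, put

$$p_P(z|s)=\sum_q p(z|s,q)\prod_j P_j^{q_j}(1-P_j)^{1-q_j},\qquad p_P(z|b)=\sum_s p_P(z|s)\,b(s).$$

The observed and predicted occupancies of component $i$ are

$$c_i(b,z,P)=\sum_s \hat q_i(s,z)\frac{p_P(z|s)\,b(s)}{p_P(z|b)},\qquad h_i(b,P)=\sum_z p_P(z|b)\,c_i(b,z,P). \tag{1}$$

If the denominator vanishes, $c_i$ is assigned some value in $[0,1]$. With $X_t=(b_t,z_t)$, the algorithm is

$$P_{t+1}=\Pi\big(P_t+\gamma_tF(X_t,P_t)\big), \tag{2}$$

where $\Pi$ clips each coordinate to $[0,1]$. Eq. (32) of [1] has $F_i=c_i-h_i$. If component $i$ is updated only from a set $B_i$ of beliefs, then $F_i=1_{B_i}(b)(c_i-h_i)$. In both cases $\|F\|\le1$, so $\|P_{t+1}-P_t\|\le\gamma_t$.

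Let $\mathcal F_t=\sigma(P_0,X_0,\dots,X_t)$. Given $\mathcal F_t$, the state $X_{t+1}$ has law $\mathcal T_{P_t}(X_t,\cdot)$, where $\mathcal T_P$ is a Markov kernel on the pairs $(b,z)$. The expected increment after $n$ steps, with the estimate frozen at $P$, is

$$F_n(x,P)=\int F(x',P)\,\mathcal T_P^n(x,dx'),\qquad F_0=F.$$

The step sizes are deterministic and positive, and satisfy

$$\sum_t\gamma_t=\infty,\qquad \sum_t e^{-a/\gamma_t}<\infty\quad\text{for every }a>0. \tag{3}$$

The second condition holds if $\sum\gamma_t^2<\infty$ or if $\gamma_t\log t\to0$. Thus (3) admits all steps proportional to $t^{-\alpha}$ with $0<\alpha\le1$, including those proposed in [1]. It forces $\gamma_t\to0$, so by starting later we may assume $\gamma_t\le1/2$.

### 2.2 Problem Formulation

Let $\pi_P$ be the stationary law of the belief when the estimate is frozen at $P$, and let $\mu_{i,P}=\pi_P(\cdot\,|B_i)$. The field denoted $\bar H^*-\bar H$ in [1] is

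$$g_i(P)=\int\sum_z\big[p_{P^*}(z|b)-p_P(z|b)\big]\,c_i(b,z,P)\,\mu_{i,P}(db). \tag{4}$$

It vanishes at $P^*$. We write the mean increment of (2) as

$$f_i(P)=\lambda_i(P)\,g_i(P),\qquad 0<\lambda_0\le\lambda_i(P)\le1.$$

Eqs. (39)–(40) of [1] are the case $\lambda_i=1$. If unobserved components are skipped, the factor is $\lambda_i(P)=\pi_P(B_i)$. We treat both cases together.

The *mean ODE* is

$$\dot y=f(y),\qquad y\in\mathcal P. \tag{5}$$

A solution is an absolutely continuous path in $\mathcal P$ that satisfies (5) almost everywhere, except that $\dot y_i=0$ when $y_i\in\{0,1\}$ and $f_i(y)$ points out of the cube. For Lipschitz $f$, exactly one solution on $[0,\infty)$ starts from each point [13]. Any solution of the unconstrained equation that stays in $\mathcal P$ is a solution in this sense.

The domain of attraction $D^*$ consists of the points whose solution tends to $P^*$. The point $P^*$ is *asymptotically stable* if it is Lyapunov stable and $D^*$ is a neighbourhood of it in $\mathcal P$.

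**Problem 1** *Under which conditions is $P^*$ asymptotically stable, and when do infinitely many visits of $P_t$ to a compact subset of $D^*$ force $P_t\to P^*$?*

## 3 The Running Average Approach

In this section, we show that the noise averages out, and that the estimates follow the mean ODE once it has done so. Define the noise and its running average by

$$\xi_t=F(X_t,P_t)-f(P_t),\qquad w_{t+1}=(1-\gamma_t)w_t+\gamma_t\xi_t,\qquad w_0=0. \tag{6}$$

### 3.1 Averaging the Noise

Our assumption on the belief process is as follows.

**A 1** *(a) There are $K<\infty$ and $\rho\in(0,1)$ such that $\|F_n(x,P)-f(P)\|\le K\rho^n$ for all $n$, $x$ and $P$.*

*(b) For each $n$, $\sup_x\|F_n(x,P)-F_n(x,P')\|\to0$ as $\|P-P'\|\to0$. The field $f$ is Lipschitz, with constant $L$.*

Part (a) is Eq. (39) of [1] with uniform constants, and it implies $\|f\|\le1$. Part (b) supplies regularity of the kind used in [1] when the estimate is frozen over several steps and the mean field is differentiated. It is discussed in Section 5.

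We use the maximal Azuma–Hoeffding inequality [14, 15]. If a real martingale $Z_n$ starts at zero and its increments are bounded in absolute value by constants $\sigma_k$, then

$$\Pr\Big(\max_n|Z_n|\ge\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2}{2\sum_k\sigma_k^2}\Big). \tag{7}$$

**Lemma 1** *Under A 1 and (3), $w_t\to0$ almost surely.*

**Proof:** Below, $o(1)$ denotes a term bounded by a deterministic sequence that tends to zero as $t\to\infty$. Since $\|P_{t+1}-P_t\|\le\gamma_t$, A 1(b) gives, for each fixed $n$,

$$E[F_n(X_{t+1},P_{t+1})\,|\,\mathcal F_t]=F_{n+1}(X_t,P_t)+o(1).$$

Fix a lag $N\ge1$. Applying this identity $N$ times gives

$$E[F(X_t,P_t)\,|\,\mathcal F_{t-N}]=F_N(X_{t-N},P_{t-N})+o(1).$$

For $t\ge N$, put $d_t=F(X_t,P_t)-E[F(X_t,P_t)|\mathcal F_{t-N}]$. Since $f(P_{t-N})=f(P_t)+o(1)$, A 1(a) yields

$$\|\xi_t-d_t\|\le K\rho^N+o(1). \tag{8}$$

Along each residue class modulo $N$, the $d_t$ are martingale differences bounded by $2$.

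Now cut time into consecutive blocks. For a block starting at $m$, put $\Gamma_n=\prod_{t=m}^{n-1}(1-\gamma_t)$, and start the next block at the first $m'$ with $\Gamma_{m'}\le1/2$. Such an $m'$ exists by (3), and $\Gamma_{m'}\ge1/4$. For $m\le n\le m'$, Eq. (6) gives

$$w_n=\Gamma_n\Big(w_m+\sum_{t=m}^{n-1}\beta_t\xi_t\Big),\qquad \beta_t=\frac{\gamma_t}{\Gamma_{t+1}}=\frac1{\Gamma_{t+1}}-\frac1{\Gamma_t}. \tag{9}$$

Let $S_j$ be the largest norm of the sum in (9) over the $j$th block. Then $\|w_n\|\le\|w_m\|+S_j$ within the block, and $\|w_{m'}\|\le(\|w_m\|+S_j)/2$. It therefore suffices to show that $S_j\to0$.

Let $\bar\gamma_j$ be the largest step in the $j$th block. There we have $\sum\beta_t\le3$ and $\beta_t\le4\bar\gamma_j$, so $\sum(2\beta_t)^2\le48\bar\gamma_j$. Fix a coordinate and a residue class. By (7), the probability that some corresponding partial sum of $\beta_td_t$ in the block reaches $\epsilon$ in absolute value is at most $2\exp(-\epsilon^2/(96\bar\gamma_j))$. This is summable in $j$ by (3), for every $\epsilon>0$.

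By the Borel–Cantelli lemma, the largest such partial sum tends to zero almost surely as $j\to\infty$. Adding the $N$ residue classes and using (8), we get $\limsup_jS_j\le3K\rho^N$ almost surely. Since $N$ is arbitrary, $S_j\to0$. *Q.E.D.*

### 3.2 Tracking the Mean ODE

The remaining argument is deterministic. We first record the error of a clipped Euler step. For every solution $y$ of (5) and all $u,\eta\ge0$,

$$\big\|y(u+\eta)-\Pi\big(y(u)+\eta f(y(u))\big)\big\|\le L\eta^2. \tag{10}$$

To check this, take $u=0$. The path $\hat y(\eta)=\Pi(y(0)+\eta f(y(0)))$ solves (5) with the constant field $f(y(0))$. Where $y_i>\hat y_i$, we have $y_i>0$ and $\hat y_i<1$, so $\dot y_i\le f_i(y)$ and $\dot{\hat y}_i\ge f_i(y(0))$ almost everywhere. The case $y_i<\hat y_i$ is symmetric. Hence $|y_i-\hat y_i|$ grows at rate at most $\|f(y(\eta))-f(y(0))\|\le L\eta$, which gives (10).

**Lemma 2** *Let A 1 hold and let $y$ solve (5). Suppose that $\|P_m-y(0)\|\le\delta$, and that $\|w_t\|\le\delta$ and $\gamma_t\le\delta$ for all $t\ge m$. Then, with $u_t=\gamma_m+\dots+\gamma_{t-1}$,*

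$$\|P_t-y(u_t)\|\le3\delta\,e^{(3L+1)u_t}\qquad\text{for all }t\ge m.$$

**Proof:** Write $y_t=y(u_t)$ and $e_t=P_t-y_t-w_t$. In each coordinate, $\Pi(v)-\Pi(v')$ lies between $0$ and $v-v'$. Apply this to $v=P_t+\gamma_tF(X_t,P_t)$ and $v'=y_t+\gamma_tf(y_t)$, and subtract $w_{t+1}$. By (6) the noise cancels, and each coordinate of $P_{t+1}-\Pi(v')-w_{t+1}$ lies between the corresponding coordinates of

$$-w_{t+1}\qquad\text{and}\qquad e_t+\gamma_t\big[f(P_t)-f(y_t)+w_t\big].$$

Using (10) to replace $\Pi(v')$ by $y_{t+1}$, we obtain

$$\|e_{t+1}\|\le\max\Big\{\|w_{t+1}\|,\ (1+L\gamma_t)\|e_t\|+(L+1)\gamma_t\|w_t\|\Big\}+L\gamma_t^2. \tag{11}$$

If $\|e_t\|\le R$ and $R\ge\delta$, the right side is at most $R(1+(3L+1)\gamma_t)$. Since $\|e_m\|\le2\delta$, induction gives $\|e_t\|\le2\delta e^{(3L+1)u_t}$. Adding $\|w_t\|\le\delta$ gives the claim. *Q.E.D.*

## 4 Consistency

In this section, Problem 1 is solved. We begin with convergence, which needs no dominance condition.

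**Proposition 1** *Assume A 1 and (3), and let $P^*$ be asymptotically stable for (5). Then, almost surely, if $P_t$ visits some compact set $C\subseteq D^*$ infinitely often, then $P_t\to P^*$.*

**Proof:** By Lemma 1, it suffices to consider a path on which $w_t\to0$ and $C$ is visited infinitely often. Fix $\epsilon>0$. Choose $r\in(0,\epsilon]$ so that the box $W=\{p\in\mathcal P:\|p-P^*\|\le r\}$ lies in $D^*$, and solutions starting in $W$ stay within $\epsilon$ of $P^*$.

For $p\in C\cup W$, let $y_p$ be the solution from $p$. Choose $T_p>0$ so that $\|y_p(u)-P^*\|\le r/2$ for $u\ge T_p$, and define $\delta_p$ by

$$3\delta_p\,e^{(3L+1)(T_p+1)}=r/2.$$

Cover $C$ by finitely many open balls of radius $\delta_p$ with centres $p\in C$, and cover $W$ likewise with centres in $W$. From some time $m_0$ on, $\|w_t\|$ and $\gamma_t$ are smaller than all these radii.

Suppose that $m\ge m_0$ and that $P_m$ lies in one of the balls, with centre $p$. Let $n>m$ be the first time with $u_n\ge T_p$, so that $u_n\le T_p+1$. By Lemma 2, $\|P_t-y_p(u_t)\|\le r/2$ for $m\le t\le n$. Hence $P_n\in W$. If $p\in W$, we also have $\|P_t-P^*\|\le2\epsilon$ for $m\le t\le n$.

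Thus a visit to $C$ after $m_0$ leads to $W$. Each later visit to $W$ leads to another, with the estimates within $2\epsilon$ of $P^*$ in between. So $\limsup_t\|P_t-P^*\|\le2\epsilon$, and $\epsilon$ is arbitrary. *Q.E.D.*

Stability follows from row dominance, in the following form.

**A 2** *There are $\kappa>0$ and a matrix $J$ such that, as $P\to P^*$,*

$$g(P)=J(P-P^*)+o(\|P-P^*\|),\qquad J_{ii}+\sum_{j\ne i}|J_{ij}|\le-\kappa\quad\text{for all }i.$$

*The matrix $J$ may depend on $P$, provided it remains bounded.*

In particular, A 2 holds if the Jacobian of $g$ at $P^*$ has negative diagonal and is strictly row dominant. The next proposition is the main theorem.

**Proposition 2** *Assume A 1, A 2 and (3). Then $P^*$ is asymptotically stable for (5). Almost surely, if $P_t$ visits some compact subset of $D^*$ infinitely often, then $P_t\to P^*$.*

**Proof:** Write $v=P-P^*$. Choose $r>0$ so that the remainder in A 2 is at most $\kappa\|v\|/2$ when $\|v\|\le r$. For such $P$, and for $\eta>0$ with $\eta|J_{ii}|\le1$,

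$$|v_i+\eta f_i(P)|\le(1+\eta\lambda_iJ_{ii})|v_i|+\eta\lambda_i\Big(\sum_{j\ne i}|J_{ij}|+\frac\kappa2\Big)\|v\|\le\Big(1-\frac{\eta\lambda_0\kappa}2\Big)\|v\|.$$

Let $y$ solve (5), and put $V(u)=\|y(u)-P^*\|$. Clipping does not increase the distance to $P^*$. Hence, when $V(u)\le r$ and $\eta$ is small, (10) gives

$$V(u+\eta)\le(1-\eta\lambda_0\kappa/2)\,V(u)+L\eta^2.$$

The Lipschitz function $V$ therefore satisfies $\dot V\le-\lambda_0\kappa V/2$ almost everywhere on $\{V\le r\}$. If $V(0)<r$, it follows that $V(u)\le V(0)e^{-\lambda_0\kappa u/2}$ for all $u$. This is asymptotic stability, and Proposition 1 gives the convergence. *Q.E.D.*

**Remark 1** *The set $D^*$ refers to the mean ODE of the recursion that is actually run, and may depend on the factors $\lambda_i$. The radius $r$ found above does not depend on them.*

It remains to express A 2 in terms of the sensor. Since $p_P(z|b)$ is affine in each $P_j$, its partial derivative at $P^*$ is

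$$\Delta_j(z,b)=p_{P^*}(z|b,q_j=1)-p_{P^*}(z|b,q_j=0),$$

where conditioning on $q_j$ means replacing $P_j^*$ by the given value. As in [1], consider the sensitivities

$$G_{ij}(b)=\sum_z\Delta_j(z,b)\,c_i(b,z,P^*)\in[-1,1].$$

Thus $G_{ij}(b)$ is the change in the expected observation of component $i$ when component $j$ switches from empty to occupied.

**Proposition 3** *Assume A 1, and suppose that for some $\kappa>0$,*

$$G_{ii}(b)-\sum_{j\ne i}|G_{ij}(b)|\ge\kappa\qquad\text{for all }i\text{ and all }b\in B_i.$$

*Then A 2 holds. If the steps satisfy (3), so do the conclusions of Proposition 2.*

**Proof:** Both $p_P(z|b)$ and $h_i(b,P)$ are multi-affine in $P$, with coefficients bounded uniformly in $b$. In particular, uniformly in $b$,

$$p_{P^*}(z|b)-p_P(z|b)=-\sum_j\Delta_j(z,b)(P_j-P_j^*)+O(\|P-P^*\|^2).$$

By A 1(b) with $n=0$, the function $c_i=F_i+h_i$ is continuous at $P^*$, uniformly in $b\in B_i$. Substitution in (4) gives the expansion in A 2, with $J_{ij}=-\int G_{ij}\,d\mu_{i,P}$. Integrating the hypothesis against $\mu_{i,P}$ gives the row inequality. *Q.E.D.*

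### 4.1 Counterexamples

In this subsection, we show why the two printed hypotheses had to be changed. Both examples have a single pose and independent readings with law $p_{P^*}$, and every component is updated at every step. Hence A 1 holds with $f=g$.

*Row dominance.* The condition printed in [1] is $J_{ii}<-\epsilon$ and $|\sum_{j\ne i}J_{ij}|\le|J_{ii}|$. Take four components, indexed cyclically, with all $P_i^*=1/2$. Let $z\in\{0,1\}^4$ and $\hat q_i=z_i$. Given $q$, let the bits be independent, with

$$\Pr(z_i=1\,|\,q)=\frac{2+q_i+\theta(q_{i+1}-q_{i+2})}5,\qquad 0\le\theta\le1.$$

With $v=P-P^*$, we get $f_i(P)=-[v_i+\theta(v_{i+1}-v_{i+2})]/5$. The off-diagonal entries of each row of $J$ sum to zero, so the printed condition holds. However, $v=(1,-1,1,-1)$ satisfies $Jv=(2\theta-1)v/5$.

For $\theta=1$, the true map is therefore unstable. For $\theta=1/2$, we have $\sum_{j\ne i}|J_{ij}|=|J_{ii}|$, and $P^*$ lies on a segment of equilibria. So moving the absolute value inside the sum is not enough without strictness.

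*Step sizes.* Take one component, a perfect sensor and $P^*=1/2$. Then $P_{t+1}=P_t+\gamma_t(z_t-P_t)$ with fair bits $z_t$, and $D^*=[0,1]$ is compact. Let $\gamma_t\le1/2$ be nonincreasing and violate the second condition in (3). One such sequence is $\gamma_t=1/\log(t+8)$, which satisfies the conditions printed in [1].

Then $\gamma_t\log t\not\to0$, so for some $a>0$ we have $\gamma_n\ge a/\log_2n$ for infinitely many $n$. Put $k=\lceil\frac12\log_2n\rceil$. The probability that the times in $[n/2,n]$ contain no run of $k$ ones is at most $(1-2^{-k})^{\lfloor n/(2k)\rfloor}$, which is summable in $n$. Almost surely, such a run exists for all large $n$.

When $\gamma_n\ge a/\log_2n$, the run multiplies $1-P_t$ by at most $e^{-a/2}$. Hence, almost surely, $P_t$ does not converge to $1/2$. For nonincreasing steps, the second condition in (3) is thus necessary for the theorem.

## 5 Application: Regularity in the SLAM Problem

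In this section, we examine A 1(b) for the hybrid scheme of [1], in which the belief is computed from landmarks alone.

If the controls do not use the dense map estimate, then $\mathcal T_P$ does not depend on $P$. If also every $p(z|s,q)$ is positive, the denominators in (1) are bounded away from zero, and $F(x,\cdot)$ is Lipschitz uniformly in $x$. The averages $F_n$ and their limit $f$ have the same Lipschitz constant. In this case, A 1(b) follows from A 1(a).

**Remark 2** *When some likelihoods vanish, $c_i$ may be discontinuous on the boundary of the cube. It is enough that A 1 hold on each compact subset of a relatively open set $U\ni P^*$, provided $D^*$ is defined by solutions that stay in $U$.*

To see this, take countably many Lipschitz functions $\chi:\mathcal P\to[0,1]$ with compact support in $U$, such that near any compact subset of $U$ one of them equals $1$. Lemma 1 uses (2) only through $\|P_{t+1}-P_t\|\le\gamma_t$, so its proof applies to each pair $\chi F,\chi f$.

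In Proposition 1, attach to each $p$ a function $\chi$ equal to $1$ near $y_p([0,T_p+1])$, with the corresponding running average and Lipschitz constant. Decrease $\delta_p$ until the tube given by Lemma 2 lies in $\{\chi=1\}$ up to time $T_p+1$. The induction in that lemma uses (2) at time $t$ only after $P_t$ has been placed in the tube, so it is unchanged. The remaining arguments in Propositions 2 and 3 involve only a neighbourhood of $P^*$.

## 6 Conclusion

Under A 1, A 2 and the step size condition (3), the consistency theorem of [1] follows from two facts: the running average of the noise vanishes, and subtracting it gives a one-step bound that survives clipping. As in [1], the map components are binary, and convergence is conditional on repeated visits to a compact subset of the domain of attraction. We have not addressed which sensors guarantee such visits.
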